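\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\fR}{\mathbb{R}}
\newcommand{\fS}{\mathbb{S}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Exact Optimality of $k$-closest Encoding\\ in Private Mean Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider unbiased estimation of a unit vector from a $b$-bit, locally differentially private message. Isik, Chen, \"Ozg\"ur, Weissman, and No proved that when the shared codebook is a randomly rotated simplex, the best encoder is one that favors the $k$ codewords closest to the input. We give a short, self-contained proof of their theorem. After a suitable threshold is subtracted from the inner products of the input with the codewords, one pointwise inequality bounds every private encoder, and the $k$-closest encoder meets it with equality. No competing encoder has to be symmetrized or modified. The proof also shows that $k$ can be an integer that does not depend on the dimension.
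\end{abstract}

\section{Introduction}
In distributed mean estimation, a server averages vectors held by many users, as it does in each round of federated learning. Two constraints commonly apply to a user's report: it must satisfy $\eps$-local differential privacy ($\eps$-LDP), and it must fit in $b$ bits. Under the first constraint alone, \texttt{PrivUnit}~\cite{bhowmick} has the smallest mean squared error among unbiased non-interactive protocols~\cite{asi}. Under both, several schemes attain the best error up to constant factors~\cite{chen,feldman,shah}.

Isik et al.~\cite{isik} studied \emph{exact} optimality under both constraints. In their Randomly Rotating Simplex Coding (\texttt{RRSC}), the user and the server share a randomly rotated regular simplex with $M=2^b$ vertices. The user reports a random vertex, and each of the $k$ vertices nearest the input is $e^\eps$ times as likely as each of the others. Their main theorem~\cite[Theorem~3.6]{isik} says that, for a suitable $k$, no unbiased $\eps$-LDP scheme on this codebook has smaller error.

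\subsection{Contributions}
We give a simpler proof of that theorem. The proof in~\cite[Appendices~D and~E]{isik}, which is the only earlier one we know, improves an arbitrary encoder in stages. It averages the encoder over rotations. It uses invariance under rotations and relabelings to turn privacy, which compares different inputs, into a comparison between different messages. It then stretches the probabilities until their ratio is $e^\eps$, and finally reassigns them greedily, which may leave $k$ fractional. Written out in full, this route also needs an average over relabelings and an argument that a best value of the smallest probability exists.

Our proof uses none of these stages. The intermediate value theorem supplies a threshold, and with it an integer $k$. A one-line inequality then applies to the encoder as it is given. What remains is to check that the $k$-closest encoder is unbiased, which any proof must do. We use no result from~\cite{isik} or from the other cited papers.

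As by-products, we obtain a rule for the optimal $k$ and an extension to all codebooks with a transitive symmetry group. We also show that the theorem cannot be strengthened to a comparison with all codebooks. None of these is needed for the main proof.

\subsection{Related Work}
Reducing to symmetric mechanisms is the method of Asi et al.~\cite{asi}, on which~\cite{isik} builds. They also express $\eps$-LDP as a two-sided bound against a reference density, as we do. For finite input alphabets, Kairouz et al.~\cite{kairouz} find optimal two-level mechanisms by linear programming and duality, and Nam et al.~\cite{nam} treat group symmetry in general.

Our argument is a weak duality bound in the style of the Neyman--Pearson lemma, and the function $\max(x,e^\eps x)$ on which it rests is not new. It defines the expectiles of Newey and Powell~\cite{newey}, whose dual representation involves densities with a bounded ratio of supremum to infimum~\cite{bellini}. The closest use in privacy that we know is by Park et al.~\cite[Propositions~5.4 and~5.5]{park}. They use the same function, up to signs, to give weak duality and equality conditions for unbiased estimation on an interval. Our contribution is the choice of the dual variable for the simplex codebook: a fixed convex combination of two consecutive order statistics.

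\section{Problem Setting and Preliminaries}\label{sec:prelim}
We recall the single-user problem in which the theorem of~\cite{isik} is stated.

\paragraph{Notation}
We write $\fS^{d-1}$ for the unit sphere of $\fR^d$, $e_1,\dots,e_d$ for the standard basis, and $[M]=\{1,\dots,M\}$. Throughout, $\eps>0$ and $2\le M\le d$. The matrix $A$ is uniformly (Haar) distributed on the orthogonal group $O(d)$ and is known to both the user and the server.

\paragraph{LDP with Shared Randomness}
An encoder is a probability distribution $Q(\cdot|v,A)$ on $[M]$ that depends measurably on the input $v\in\fS^{d-1}$ and on $A$. It is $\eps$-LDP if, for almost every $A$,
\begin{equation}\label{eq:ldp}
Q(m|v,A)\le e^\eps Q(m|v',A)\qquad\text{for all } m\in[M] \text{ and } v,v'\in\fS^{d-1}.
\end{equation}

\paragraph{Problem Setting}
The unit vectors
\[
s_m=\sqrt{\frac{M}{M-1}}\Big(e_m-\frac1M\sum_{i=1}^M e_i\Big),\qquad m\in[M],
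\]
form a regular simplex. The \emph{rotationally symmetric simplex codebook} of radius $r>0$ is $(rAs_1,\dots,rAs_M)$. In the scheme $(Q,r)$, the user sends $m\sim Q(\cdot|v,A)$ and the server outputs $\hat v=rAs_m$. The scheme is unbiased if $\E[\hat v]=v$ for every $v$, that is, if
\begin{equation}\label{eq:unbiased}
h_Q(v):=\E_A\Big[\sum_{m=1}^M Q(m|v,A)\,As_m\Big]=\frac{v}{r}\qquad\text{for all } v\in\fS^{d-1}.
\end{equation}
Since $\|\hat v\|=r$, the worst-case error of an unbiased scheme is
\begin{equation}\label{eq:err}
\Err(Q,r):=\sup_{v\in\fS^{d-1}}\E\|\hat v-v\|^2=r^2-1 .
\end{equation}
The goal is to minimize it over both $Q$ and $r$. We let the encoder see all of $A$ rather than only the codebook, which can only enlarge the class of competitors.

\section{Main Results}

\subsection{Exact Optimality of $k$-closest Encoding}
For an integer $1\le k\le M-1$, the \emph{$k$-closest encoder} of~\cite{isik} is
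\begin{equation}\label{eq:kclosest}
Q_k(m|v,A)=\frac{1}{ke^\eps+M-k}\times
\begin{cases}
e^\eps & \text{if $\langle v,As_m\rangle$ is among the $k$ largest,}\\
1 & \text{otherwise,}
\end{cases}
\end{equation}
with ties broken by index. It depends on $A$ only through the codebook. It is $\eps$-LDP because its two values have ratio $e^\eps$.

\begin{theorem}[{\cite[Theorem~3.6]{isik}}, with integer $k$]\label{thm:main}
There are an integer $k\in[M-1]$ and a radius $r_k>0$ such that $(Q_k,r_k)$ is unbiased and
\[
\Err(Q_k,r_k)\le \Err(Q,r)
\]
for every unbiased $\eps$-LDP scheme $(Q,r)$ on a rotationally symmetric simplex codebook of any radius $r$.
\end{theorem}

The idea is to test the encoder on a uniformly random input. Unbiasedness then says that $1/r$ is the expected inner product of the input with the reported vertex $As_m$. We subtract a common threshold from all $M$ inner products. Privacy allows an encoder to weight a positive difference at most $e^\eps$ times as heavily as a negative one, and we place the threshold so that even this weighting gives mean zero. Hence no encoder beats the threshold on average, and $Q_k$ matches it. The complete proof is in Appendix~\ref{app:main}.

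\subsection{Choice of $k$}
The threshold also identifies an optimal $k$. Let
\begin{equation}\label{eq:phi}
\phi(x)=\max(x,e^\eps x).
\end{equation}
Let $Z$ be a standard Gaussian vector in $\fR^d$, and let $z_j$ be the expected $j$-th largest of $Z_1,\dots,Z_M$.

\begin{corollary}\label{cor:k}
Let $\tau$ be the unique solution of $\sum_{j=1}^M\phi(z_j-\tau)=0$. Then Theorem~\ref{thm:main} holds with $k=\#\{j:z_j>\tau\}$, which depends only on $M$ and $\eps$. The optimal error is
\[
\frac{M-1}{M}\cdot\frac{(\E\|Z\|)^2}{\tau^2}-1 .
\]
\end{corollary}

This follows by rewriting the equation for the threshold in order of rank; see Appendix~\ref{app:k}.

\section{Discussion \& Conclusion}
We have derived the optimality of $k$-closest encoding from one inequality and its equality case. Since $k$ is an integer, the search over integers in the experiments of~\cite{isik} loses nothing against the fractional values allowed in their theorem.

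\paragraph{Other Codebooks}
The proof uses the shape of the simplex only once, when it swaps two coordinates. Let $s_1,\dots,s_M$ be any $M\ge2$ distinct unit vectors such that, for each $m$, some orthogonal matrix $B_m$ permutes them and sends $s_1$ to $s_m$. Replacing the swap in Appendix~\ref{app:main} by $W\mapsto B_m^\top W$ proves Theorem~\ref{thm:main} for the codebook $(rAs_m)_{m\in[M]}$. This covers the cross-polytope and the hypercube, for which $M>d$, and gives a special case of~\cite[Conjecture~5.1]{isik}.

\paragraph{Limitations}
As in~\cite{isik}, the theorem optimizes the encoder and the radius for a codebook of a given shape. This restriction cannot be removed.

\begin{proposition}\label{prop:scope}
Let $3\le M\le d$. For all sufficiently small $\eps>0$, the optimal error on the $2$-point simplex is strictly smaller than the optimal error on the $M$-point simplex.
\end{proposition}

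The proof is in Appendix~\ref{app:scope}. A one-bit scheme fits in any larger budget, so the conjecture that the simplex is the optimal codebook~\cite[Conjecture~5.2]{isik} fails for $b\ge2$ and small $\eps$. We do not determine the optimal codebook.

\begin{thebibliography}{11}

\bibitem{asi}
H.~Asi, V.~Feldman, and K.~Talwar.
Optimal algorithms for mean estimation under local differential privacy.
In \emph{International Conference on Machine Learning}, pages 1046--1056, 2022.

\bibitem{bellini}
F.~Bellini, B.~Klar, A.~M\"uller, and E.~Rosazza Gianin.
Generalized quantiles as risk measures.
\emph{Insurance: Mathematics and Economics}, 54:41--48, 2014.

\bibitem{bhowmick}
A.~Bhowmick, J.~Duchi, J.~Freudiger, G.~Kapoor, and R.~Rogers.
Protection against reconstruction and its applications in private federated learning.
arXiv:1812.00984, 2018.

\bibitem{chen}
W.-N. Chen, P.~Kairouz, and A.~\"Ozg\"ur.
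Breaking the communication-privacy-accuracy trilemma.
\emph{Advances in Neural Information Processing Systems}, 33:3312--3324, 2020.

\bibitem{feldman}
V.~Feldman and K.~Talwar.
Lossless compression of efficient private local randomizers.
In \emph{International Conference on Machine Learning}, pages 3208--3219, 2021.

\bibitem{isik}
B.~Isik, W.-N. Chen, A.~\"Ozg\"ur, T.~Weissman, and A.~No.
Exact optimality of communication-privacy-utility tradeoffs in distributed mean estimation.
\emph{Advances in Neural Information Processing Systems}, 36:37761--37785, 2023. arXiv:2306.04924.

\bibitem{kairouz}
P.~Kairouz, S.~Oh, and P.~Viswanath.
Extremal mechanisms for local differential privacy.
\emph{Journal of Machine Learning Research}, 17(17):1--51, 2016.

\bibitem{nam}
S.-H. Nam, H.-Y. Park, and S.-H. Lee.
Optimal privacy-utility trade-offs in LDP: Functional and geometric perspectives.
arXiv:2605.02319, 2026.

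\bibitem{newey}
W.~K. Newey and J.~L. Powell.
Asymmetric least squares estimation and testing.
\emph{Econometrica}, 55(4):819--847, 1987.

\bibitem{park}
H.-Y. Park, S.-M. Yoon, and S.-H. Lee.
Exact minimax risk for locally private unbiased mean estimation in the high-privacy regime.
arXiv:2612.46025.

\bibitem{shah}
A.~Shah, W.-N. Chen, J.~Ball\'e, P.~Kairouz, and L.~Theis.
Optimal compression of locally differentially private mechanisms.
In \emph{International Conference on Artificial Intelligence and Statistics}, pages 7680--7723, 2022.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Let $W$ be uniform on $\fS^{d-1}$ and independent of $A$. The input $V=AW$ is uniform for each value of $A$, so it too is independent of $A$. Define the \emph{scores}
\[
X_m=\langle V,As_m\rangle=\langle W,s_m\rangle,
\]
and sort them as $X_{(1)}\ge\dots\ge X_{(M)}$. Recall that $\phi(x)=\max(x,e^\eps x)$.

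\paragraph{The threshold.}
Define $X_{(t)}$ for real $t\in[1,M]$ by linear interpolation. The continuous function $t\mapsto\E\,\phi(X_1-X_{(t)})$ is nonpositive at $t=1$ and nonnegative at $t=M$. Let $t$ be a zero, put $T=X_{(t)}$, and choose $k\in[M-1]$ with $k\le t\le k+1$. Swapping coordinates $1$ and $m$ of $W$ preserves its law, exchanges $X_1$ and $X_m$, and fixes the other scores, hence also $T$. Therefore
\begin{equation}\label{eq:balance}
\E\,\phi(X_m-T)=0\qquad\text{for every } m\in[M].
\end{equation}

\paragraph{Lower bound.}
Let $Q$ be $\eps$-LDP, and fix $A$ satisfying \eqref{eq:ldp}. The numbers $q_m=\inf_v Q(m|v,A)$ satisfy $q_m\le Q(m|V,A)\le e^\eps q_m$.\footnote{If the null set in \eqref{eq:ldp} is allowed to depend on $v$ and $v'$, use the essential infimum. By Fubini's theorem the same bounds then hold almost surely, which suffices.} Hence
\begin{equation}\label{eq:key}
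\sum_{m}Q(m|V,A)X_m-T\;=\;\sum_{m}Q(m|V,A)(X_m-T)\;\le\;\sum_{m}q_m\,\phi(X_m-T).
\end{equation}
By \eqref{eq:balance}, the right side averages to zero over $W$. Averaging next over $A$ gives
\begin{equation}\label{eq:bound}
\E\langle V,h_Q(V)\rangle=\E\sum_m Q(m|V,A)X_m\le\E T .
\end{equation}
If $(Q,r)$ is unbiased, the left side is $1/r$ by \eqref{eq:unbiased}. So $1/r\le\E T$.

\paragraph{Attainment.}
The $k$ largest scores are at least $T$, and the others are at most $T$. So for $Q=Q_k$, equality holds in \eqref{eq:key} with every $q_m$ set to $1/(ke^\eps+M-k)$, and therefore equality holds in \eqref{eq:bound}.

Write $h=h_{Q_k}$. For $B\in O(d)$, we have $Q_k(m|Bv,BA)=Q_k(m|v,A)$, and $BA$ has the law of $A$. Thus $h(Bv)=Bh(v)$. Taking $B=2vv^\top-I$ shows that $h(v)=cv$ for a scalar $c$, and general $B$ shows that $c$ does not depend on $v$. Equality in \eqref{eq:bound} now reads
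\begin{equation}\label{eq:c}
c=\E\sum_m Q_k(m|V,A)X_m=\E T .
\end{equation}
The scores are almost surely distinct and $Q_k$ favors the larger ones, so $c>\E[\frac1M\sum_m X_m]=0$. Hence $(Q_k,r_k)$ is unbiased for $r_k=1/\E T$. By the lower bound this is the smallest possible radius, so by \eqref{eq:err} it gives the smallest error.
\end{proof}

\section{Proof of Corollary~\ref{cor:k}}\label{app:k}
\begin{proof}
We keep the notation of Appendix~\ref{app:main} and take $W=Z/\|Z\|$, which is independent of $\|Z\|$. Since $\|Z\|X_m=\sqrt{M/(M-1)}\,\big(Z_m-\frac1M\sum_{i\le M}Z_i\big)$, we have
\[
\E X_{(j)}=\beta z_j,\qquad\text{where}\quad \beta=\frac{\sqrt{M/(M-1)}}{\E\|Z\|}.
\]
Each difference $X_{(j)}-T$ is either always nonnegative or always nonpositive, and $\phi$ is linear on each half-line. Summing \eqref{eq:balance} over $m$ therefore gives
\[
0=\sum_{j=1}^M\E\,\phi(X_{(j)}-T)=\sum_{j=1}^M\phi(\beta z_j-\E T)=\beta\sum_{j=1}^M\phi(z_j-\E T/\beta).
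\]
As $\phi$ is strictly increasing, $\tau$ is unique and $\E T=\beta\tau$. The error is $(\E T)^{-2}-1$, as claimed. Moreover, $\tau$ is the value at $t$ of the linear interpolation of $z_1>\dots>z_M$, and the equation for $\tau$ forces $z_M<\tau<z_1$. So $k=\#\{j:z_j>\tau\}$ lies in $[M-1]$ and satisfies $k<t\le k+1$. It is thus a valid choice in Appendix~\ref{app:main}.
\end{proof}

\section{Proof of Proposition~\ref{prop:scope}}\label{app:scope}
\begin{proof}
Let $a=\E|W_1|$, $S_k=\E[X_{(1)}+\dots+X_{(k)}]$, and $S=\max_{k\in[M-1]}S_k$. These do not depend on $\eps$. We have
\[
X_{(1)}+\dots+X_{(k)}\le\sum_{m=1}^M\max(X_m,0),
\]
and the right side has mean $Ma/2$. The inequality is strict when all scores are nonzero and the number of positive ones is not $k$. That number is $1$ for $W$ near $s_1$, and $M-1\ne1$ for $W$ near $-s_1$. So for every $k$ the inequality is strict with positive probability, and $S<Ma/2$.

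Write the optimal error on the $M$-point simplex as $c_M^{-2}-1$, with $c_M$ given by \eqref{eq:c}. The scores sum to zero, so for the optimal $k$,
\[
c_M=\frac{(e^\eps-1)S_k}{ke^\eps+M-k}\le(e^\eps-1)\frac{S}{M}.
\]
For two points the scores are $\pm X_1$, which gives $c_2=(e^\eps-1)\,a/(e^\eps+1)$. Thus $c_M<c_2$ whenever $e^\eps+1<Ma/S$. Since $Ma/S>2$, this holds for all sufficiently small $\eps>0$.
\end{proof}

\end{document}
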